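# Hybrid RL in POMDPs: Competing with Every Covered Finite-State Controller in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hybrid reinforcement learning, in which the learner has logged trajectories and can also run its own episodes, in partially observed environments. Efficiency guarantees for hybrid RL typically rest on a Bellman complete value class or a planning oracle, and neither is available for general POMDPs. We give an algorithm, Hy-Seq, that in polynomial time matches the value of every finite-state controller covered by the offline data. Its only learning primitive is supervised prediction of the next observation. It needs no observability condition, no resets, and no model of the behavior policy. If the POMDP is known, or its latent states are revealed in hindsight, it needs no oracle at all. Under standard complexity assumptions, the result fails if one removes the offline data, the online episodes, the predictor, or the bound on the comparator's memory. The main tool is a polynomial-time no-regret algorithm that outputs explicit autoregressive models and competes with all low-rank distributions covered by an arbitrary data distribution.

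## 1 Introduction

An agent that cannot see the state of its environment faces a hard computational problem even when there is nothing left to learn. Planning in a known tabular partially observable Markov decision process (POMDP) is PSPACE-hard, and even competing with the best fixed action sequence is NP-hard (Papadimitriou and Tsitsiklis, 1987). Guarantees for online RL in POMDPs therefore either call a planning oracle or restrict the environment.

Logged data ought to help, since it may contain good behavior. Extracting that behavior is difficult, however. A controller with one bit of memory can compute a noisy parity, so cloning it is cryptographically hard. Moreover, when good episodes are mixed with arbitrary ones, selecting the episodes with high return also selects those that were merely lucky.

Song et al. (2023) showed that, under full observability, offline and online data together can remove computational obstacles. Their algorithm Hy-Q competes with any policy covered by the offline data using only least squares regression, provided the value class is Bellman complete and has low bilinear rank. Completeness says that regression can carry out dynamic programming, so the role of the offline data is to replace exploration. We ask whether offline data can also replace *planning*.

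We show that it can. Consider any POMDP with $S$ latent states and horizon $H$, and any $K$-state controller whose trajectory law has density at most $C$ with respect to the offline distribution. Our algorithm finds a policy whose value is at least that of the controller minus $\epsilon$, in time
$$\mathrm{poly}(S,K,C,H,|\mathcal A|,|\mathcal O|,1/\epsilon).$$
It is told neither the controller nor the behavior policy. It uses online episodes only to fit a predictor of the next observation and to evaluate candidate policies. More generally, the environment may be arbitrary, as long as the comparator's trajectory law has approximately low Hankel rank. To our knowledge, no polynomial-time guarantee of this kind was known, even for a known POMDP and $C=1$.

The algorithm trains a generative model of whole trajectories. The model is rewarded for high return and penalized when it generates observations that disagree with the predictor. The penalty depends on the model, and the next model depends on the penalty, so a naive implementation has a running time that multiplies in every round. Our main technical result, Theorem 2, avoids this growth.

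The result complements Hy-Q and does not subsume it. We need finite action and observation alphabets and coverage of whole histories, and our polynomial has high degree.

## 2 Related Works

We discuss earlier work in four areas.

**Planning and learning in POMDPs.** Golowich, Moitra and Rohatgi (2022, 2023) give quasi-polynomial algorithms for observable POMDPs, and Dobson, Jog and Shiu (2026) give quasi-polynomial planning for decodable ones. Hsu, Lee and Rong (2007) bound the cost of planning by a covering number of reachable beliefs, which can be exponential in $S$. With latent states revealed in hindsight, Lee et al. (2023) obtain polynomial sample complexity using a planning oracle. Cai et al. (2024) remove that oracle under a deterministic filter condition, and in quasi-polynomial time under observability. We restrict the comparator and leave the POMDP arbitrary.

**Hybrid RL.** Ross and Bagnell (2012) fit a model to an even mixture of offline and on-policy data, and then call a planner. We use their data mixture but have no planner. Hy-Q, and the algorithm of Song, Bagnell and Singh (2024) for state-only data, rely on completeness. Tan and Xu (2026) give a regret bound for a particle-filter method in POMDPs under offline coverage. PSDP (Bagnell et al., 2003) finds memoryless policies given baseline distributions over latent states.

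**Learning low-rank sequence models.** Hidden Markov models can be learned from samples under full-rank conditions, and are as hard as noisy parity without them (Mossel and Roch, 2005). With conditional queries, Kakade et al. (2023) handle a larger class, and Liu and Moitra (2024) learn all low-rank distributions. We borrow a central idea of Liu and Moitra: projecting in relative entropy after each token prevents errors from compounding. In our problem the low-rank target cannot be queried, or even sampled. It is an unknown component of an arbitrary distribution.

**Other ingredients.** Our penalty for unrealistic observations is a martingale penalty of the kind used in information relaxation (Brown, Smith and Sun, 2010). The inner loop of our learner is online gradient descent (Zinkevich, 2003), used in the manner of multicalibration (Hébert-Johnson et al., 2018). The outer loop samples rows of a large matrix, as in Frieze, Kannan and Vempala (2004).

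## 3 Preliminaries

At each step $h=1,\dots,H$ the agent picks an action $a_h\in\mathcal A$ and receives an observation $o_h\in\mathcal O$. We call $x_h=(a_h,o_h)$ a *token*, and write $\Sigma=\mathcal A\times\mathcal O$ and $m=|\Sigma|$. A trajectory $\tau\in\Sigma^H$ has prefix $u_h=x_{1:h}$ and suffix $v_h=x_{h+1:H}$.

The environment is an arbitrary kernel $M(o_h\mid u_{h-1},a_h)$. A policy $\pi(a_h\mid u_{h-1})$ induces a trajectory law $P^\pi$. The reward $R:\Sigma^H\to[0,1]$ is known and computable in polynomial time; unknown random rewards are modeled as part of the observations. We write $V^\pi=\mathbb E_{P^\pi}R$.

The learner receives i.i.d. offline trajectories from the law $\nu$ of an arbitrary, unknown, history-dependent behavior policy. It may also run episodes from the start.

A *POMDP with $S$ states* has a fixed initial state $s_0$ and draws $(s_h,o_h)\sim\mathsf T_h(\cdot\mid s_{h-1},a_h)$. A *$K$-state controller* has a memory $q_h\in[K]$. It draws $a_h$ given $q_{h-1}$, and then $q_h$ given $(q_{h-1},x_h)$, by rules that may be random and may depend on $h$.

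The *$h$-th Hankel matrix* of a law $P$ on $\Sigma^H$ is $[P(uv)]_{u\in\Sigma^h,\,v\in\Sigma^{H-h}}$. For a $K$-state controller in an $S$-state POMDP it has rank at most $SK$, because $u_h$ and $v_h$ are independent given $(s_h,q_h)$.

We write $\mathrm{TV}$ for total variation distance and $\mathrm{clip}(r;[a,b])$ for the point of $[a,b]$ nearest to $r$. Running time counts real arithmetic operations, including $\exp$ and $\log$.

## 4 Hybrid Sequence Modeling

Algorithm 1 maintains a model $p$ that generates both actions and observations. A model trained only for return would generate favorable observations. The payoff (1) charges it for every observation that it produces more often than the predictor expects.

---

**Algorithm 1: Hybrid sequence modeling (Hy-Seq)**

**Require:** coverage bound $C$, rank bound $k$, accuracy $\epsilon\in(0,1]$.

Start Algorithm 2 with accuracy $\epsilon_0=\epsilon/(4H)$. In each of its rounds $i=1,\dots,N$:

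1. Receive the model $p^i$ and set $\pi^i(a\mid u)=\sum_o p^i((a,o)\mid u)$.
2. Using fresh trajectories from $\frac12\nu+\frac12P^{\pi^i}$, fit a predictor $\widehat M^i$ to accuracy $\epsilon/(4C)$ (Assumption 1).
3. Let $O^i(u,a)=\{o:p^i(o\mid u,a)>\widehat M^i(o\mid u,a)\}$. Give Algorithm 2 the payoff function
$$D^i(\tau)=\frac1{H+1}\Big(R(\tau)-\sum_{h=1}^H\Big[\mathbf 1\{o_h\in O^i(u_{h-1},a_h)\}-\widehat M^i\big(O^i(u_{h-1},a_h)\mid u_{h-1},a_h\big)\Big]\Big).\tag{1}$$

---

We now describe the learner that produces the models. Its parameters are
$$\eta=\frac{\epsilon_0}{40},\qquad \alpha=\frac{\eta^2}{H},\qquad B=2Ck,\qquad L=\frac{B^2}{\alpha^3},\qquad G=\frac L\alpha,$$
$$T=\Big\lceil\Big(\frac{2BG}{\alpha}\Big)^2\Big\rceil,\qquad I=\Big\lceil m\Big(\frac{6LGT}{\alpha}\Big)^2\Big\rceil,\qquad \theta=\frac{G}{6L\sqrt{mI}},\qquad \xi=\frac1{m\sqrt T}.$$
It runs $T$ epochs of $I$ rounds, so $N=TI$. The polynomial batch size $n$ is fixed in Lemma 2.

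**The model.** For each $h\in[H]$ the learner keeps two kinds of functions of the suffix: a *dictionary* $y_h:\Sigma^{H-h}\to\mathbb R^T$, and *links* $Y_{h,x}:\Sigma^{H-h}\to\mathbb R^T$ for $x\in\Sigma$. A model is a table of their values on the suffixes of $n$ offline trajectories. Let $\widehat{\mathbb E}$ denote the average over these suffixes.

The model assigns each prefix $u\in\Sigma^h$ a state $z_u\in\mathbb R^T$, starting from $z_\emptyset=e_1$. The function $z_u\cdot y_h$ represents the density of the intended future relative to the offline law of suffixes. The links update this density when a token arrives. For $u\in\Sigma^{h-1}$ and $x\in\Sigma$, define
$$f_{ux}=z_u\cdot Y_{h,x},\qquad w_{ux}=\widehat{\mathbb E}(f_{ux})_++\xi,\qquad Z_u=\sum_x w_{ux},\qquad p(x\mid u)=\frac{w_{ux}}{Z_u}.\tag{2}$$

The next state is a relative entropy projection onto the dictionary. Let
$$b=(1-\alpha)\frac{(f_{ux})_+}{w_{ux}}+\alpha,\qquad \rho^z=\mathrm{clip}\big(z\cdot y_h;[e^{-G}b,\,e^{G}b]\big),\qquad g^z=\log\frac{\rho^z}{b}.\tag{3}$$
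We take $z_{ux}$ to be a point $z$, found by a fixed deterministic solver, such that
$$\big\|\widehat{\mathbb E}[g^z y_h]+z/T\big\|\le 1/T.\tag{4}$$
The vector in (4) is the gradient of the convex function
$$\Phi(z)=\widehat{\mathbb E}\max_{|g|\le G}\big\{g\,(z\cdot y_h)-b(e^g-1)\big\}+\frac{\|z\|^2}{2T}.$$
Write $\ell_{ux}=z_{ux}\cdot y_h$, and write $\rho_{ux}$ and $g_{ux}$ for $\rho^z$ and $g^z$ at $z=z_{ux}$. We call $g_{ux}$ the *tilt*.

**The update.** Given a payoff $D:\Sigma^H\to[-1,1]$, we pass it backward through the tilts:
$$F_H(\tau)=e^{\eta D(\tau)},\qquad F_{h-1}(\tau)=\mathrm{clip}\big((1-\alpha)e^{g_{u_h}(v_h)}F_h(\tau);[1/L,L]\big).\tag{5}$$
For $u\in\Sigma^{h-1}$ and $x\in\Sigma$, the update direction is
$$Q_{ux}(v)=F_{h-1}(uxv)-3L\cdot\mathbf 1\{Z_u>1\text{ and }f_{ux}(v)>0\}.\tag{6}$$
The first term moves mass toward valuable futures. The second removes mass when the total exceeds one.

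---

**Algorithm 2: No-regret sequence model learner**

Set every $y_h\equiv0$. For each epoch $t=1,\dots,T$:

1. Set every $Y_{h,x}\equiv0$.
2. Repeat for $I$ rounds:
   - Tabulate $y$ and $Y$ on $n$ fresh offline trajectories. Output the model $p$ and receive $D$.
   - Draw $J\in\{0,1,\dots,H\}$ with probabilities proportional to $(1,\alpha,\dots,\alpha)$. Form $\tau$ by taking the first $J$ tokens of a fresh offline trajectory and continuing with $p$.
   - Simultaneously for all $h>J$ and $x\in\Sigma$, with $u=u_{h-1}$, update $Y_{h,x}\leftarrow Y_{h,x}+\theta\,Q_{ux}\,z_u$.
3. Pick a uniformly random round of this epoch and a fresh offline trajectory, with prefixes $u_h$. For each $h$, set coordinate $t$ of $y_h$ to that round's tilt $g_{u_h}$.

---

The functions $y$ and $Y$ are stored implicitly, through the list of updates. The model is only a table of numbers, and evaluating it never calls a payoff function. This is what allows the payoff (1) to call the model.

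## 5 Theoretical Analysis: Low Hankel Rank Comparators

We first state the supervised learning primitive and the class of comparators. For a trajectory law $\mu$ and a predictor $\widehat M$, let
$$\mathrm{err}_\mu(\widehat M)=\sum_{h=1}^H\mathbb E_\mu\,\mathrm{TV}\big(M(\cdot\mid u_{h-1},a_h),\widehat M(\cdot\mid u_{h-1},a_h)\big).$$

**Assumption 1 (Prediction oracle).** Given $\beta>0$ and samples from $\mu=\frac12\nu+\frac12P^\pi$, the oracle returns a kernel $\widehat M$, which can be evaluated on every history, such that $\mathbb E\,\mathrm{err}_\mu(\widehat M)\le\beta$.

This is an ordinary in-distribution guarantee. The oracle is never asked to predict actions or values. Sections 5.2 and 5.3 implement it in polynomial time.

**Definition 1 (Covered low-rank law).** A law $P$ on $\Sigma^H$ is *$(C,k,\zeta)$-covered* by $\nu$ if:

- $P(\tau)\le C\nu(\tau)$ for all $\tau$; and
- for each $h\in[H]$, $P$ is within total variation $\zeta$ of a law whose $h$-th Hankel matrix has rank at most $k$.

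The first condition is single-policy concentrability, with histories as states. It holds, for example, if each offline episode is played by the comparator with probability $1/C$ and by an arbitrary policy otherwise. No rank condition is placed on $\nu$.

**Theorem 1 (Average suboptimality).** Under Assumption 1, for every policy $\pi^e$ whose law is $(C,k,\zeta)$-covered by $\nu$, Algorithm 1 satisfies
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\big(V^{\pi^e}-V^{\pi^i}\big)\Big]\le\epsilon+O\Big(\frac{H^3\zeta}{\epsilon}\log\frac{2CkH}{\epsilon}\Big).$$
The number of oracle calls and predictor evaluations, and the time and offline data used outside them, are $\mathrm{poly}(C,k,H,m,1/\epsilon)$. Each $\pi^i$ can be executed in polynomial time.

**Corollary 1 (Finite-state controllers).** Consider a POMDP with $S$ states, and suppose Assumption 1 holds. With probability $1-\delta$, one can find a policy $\widehat\pi$ such that
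$$V^{\widehat\pi}\ge V^{\pi^e}-\epsilon\quad\text{for every $K$-state controller $\pi^e$ with }P^{\pi^e}\le C\nu,$$
at cost $\mathrm{poly}(S,K,C,H,m,1/\epsilon,\log(1/\delta))$ in the sense of Theorem 1.

Both follow from a guarantee for Algorithm 2 that does not involve an environment.

**Theorem 2 (No regret against covered low-rank laws).** Let $\nu$ be any law on $\Sigma^H$ and let $\epsilon_0\in(0,1]$. Let each payoff $D^i:\Sigma^H\to[-1,1]$ be chosen arbitrarily after $p^i$ is output. For every $(C,k,\zeta)$-covered law $P$, Algorithm 2 satisfies
$$\mathbb E\Big[\frac1N\sum_{i=1}^N\big(\mathbb E_PD^i-\mathbb E_{p^i}D^i\big)\Big]\le\epsilon_0+\frac{480H\zeta\log L}{\epsilon_0}.$$
It uses $\mathrm{poly}(C,k,H,m,1/\epsilon_0)$ time, samples from $\nu$, and evaluations of the payoffs. Every conditional probability $p^i(x\mid u)$ can be computed in polynomial time without evaluating any payoff.

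### 5.1 Proof Sketch

The payoff (1) has two properties. The comparator's observations come from the true environment, so it pays almost no penalty in expectation. The model pays at least what it gains from unrealistic observations. Thus a model with low regret defines a policy with high true value, and Theorem 1 reduces to Theorem 2.

For Theorem 2 we interpolate between $P$ and $p$. The $h$-th intermediate measure draws a prefix $u$ from $p$ and weights offline suffixes by $\rho_u$. We take $\rho_\emptyset=P/\nu$. The algorithm never evaluates this density, so it does not need to know which trajectories came from the comparator. Moving from step $h-1$ to step $h$ incurs two errors.

The first is the error of the links. While the dictionary is fixed, the correct links are fixed conditional expectations, and the error is linear in the difference from them. It is therefore bounded by the regret of gradient descent.

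The second is the error of the projection, which can change the density a great deal. We absorb this change into the payoff, as in (5). After taking logarithms, the cost is the sum over $h$ of the negated mean tilt under $P$. By (4), each tilt is nearly orthogonal to the dictionary, which consists of earlier tilts. A low-rank law can correlate with only a few nearly orthogonal functions, so this cost is small on average over epochs. This step plays the role of the elliptical potential argument in the analysis of Hy-Q.

### 5.2 Known POMDPs

If the POMDP is known, the Bayes filter computes $M$ exactly in polynomial time, and episodes can be simulated.

**Corollary 2 (Planning from data).** Given an arbitrary tabular POMDP and samples from $\nu$, the policy in Corollary 1 can be computed in polynomial time with no oracle.

### 5.3 Hindsight Observable POMDPs

Suppose the POMDP is unknown, but latent states are revealed at the end of each offline and online training episode. Policies still act on observations alone.

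**Lemma 1.** In this setting, the Bayes filter of the empirical POMDP built from $n'$ trajectories of $\mu$ satisfies $\mathbb E\,\mathrm{err}_\mu(\widehat M)\le2H^2S\sqrt{m/n'}$.

Hence Corollary 1 holds with polynomial samples, polynomial time and no oracle for every hindsight observable POMDP.

### 5.4 Why Doesn't One Source of Data Suffice?

None of the four ingredients of Theorem 1 can be removed. We use the standard decision versions of learning with errors (LWE; Regev, 2009) and learning parity with noise (LPN), stated in Appendix B.

**Proposition 1.** For POMDPs of polynomial size and inverse polynomial $\epsilon$, no polynomial-time learner is $\epsilon$-competitive with probability $2/3$ in any of the following settings.

1. *No offline data*, even with a known model and $K=1$, unless $\mathrm{NP}=\mathrm{RP}$.
2. *No online episodes*, even with $C=1$, polynomial $K$ and a polynomial-time prediction oracle, assuming LWE.
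3. *No prediction oracle*, even with both sources of data and $C=K=2$, assuming LPN.
4. *No bound on the comparator's rank*, even with a known model and $C=1$, assuming one-way permutations.

In the first two families the prediction oracle runs in polynomial time. On their union, hybrid RL therefore takes polynomial time from start to finish, while purely online and purely offline learning are both intractable.

## 6 Conclusion

Offline data can replace planning as well as exploration. Once the data covers a finite-state controller, competing with that controller reduces in polynomial time to predicting observations, however uninformative those observations are. Two natural next steps are to reduce the degree of the polynomial and to remove the dependence on the size of the observation alphabet.

## A Proofs for Section 5

**Additional notation.** Fix a $(C,k,\zeta)$-covered law $P$. At step $h$, write $\nu(u)$ and $\nu(v)$ for the prefix and suffix marginals of $\nu$. For functions of the suffix, $\mathbb E_v$ and $\langle\cdot,\cdot\rangle$ denote the mean and inner product under the suffix marginal. "Polynomial" means polynomial in $C,k,H,m,1/\epsilon_0$.

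For the analysis only, define
$$\rho_\emptyset=\ell_\emptyset=P/\nu,\qquad y_0=(P/\nu)\,e_1.$$
For $u\in\Sigma^{h-1}$, the correct links and the densities they produce are
$$Y^\star_{h,x}(v)=\mathbb E_\nu\big[\mathbf 1\{x_h=x\}\,y_{h-1}(v_{h-1})\mid v_h=v\big],\qquad f^\star_{ux}=z_u\cdot Y^\star_{h,x}.$$
For any functions $(\phi_x)_{x\in\Sigma}$ of the suffix, they satisfy
$$\sum_x\langle f^\star_{ux},\phi_x\rangle=\mathbb E_\nu\big[\ell_u(v_{h-1})\,\phi_{x_h}(v_h)\big].\tag{7}$$
Finally, for $u\in\Sigma^h$ let
$$W_h(u)=\mathbb E_v[\rho_u(v)F_h(uv)].$$
In particular, $W_0=\mathbb E_PF_0$.

### A.1 Supporting lemmas for Theorem 2

We begin with the properties of the projection.

**Lemma 2 (Accuracy of the table).** Always $\|z_u\|\le2\sqrt T$. There is a polynomial $n$ such that in each round, given the past, the following hold for all $u$ and $x$ with probability at least $1-\eta/(4N)$:

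- (a) $\mathbb E_v\rho_u\le1+2/G$ and $\mathbb E_v|\rho_u-\ell_u|\le3/G$;
- (b) $\|\mathbb E_v[g_uy_h]\|\le4/\sqrt T$, where $h=|u|\ge1$;
- (c) $\mathbb E_v(f_{ux})_+\le w_{ux}\le\mathbb E_v(f_{ux})_++2/(mG)$.

*Proof.* The norm bound and (a) are immediate for $u=\emptyset$. Otherwise, drop the subscript $u$. By (3), $(\ell-\rho)g=G|\ell-\rho|$. Also $\rho g-\rho+b=\rho\log(\rho/b)-\rho+b\ge0$. Adding these gives, pointwise,
$$G|\ell-\rho|+\rho\le b+\ell g.$$
We have $\widehat{\mathbb E}b\le1$, and (4) gives
$$\widehat{\mathbb E}[\ell g]\le\frac{\|z\|-\|z\|^2}{T}\le\frac{1-\|z\|^2}{2T}.$$
Therefore
$$G\,\widehat{\mathbb E}|\ell-\rho|+\widehat{\mathbb E}\rho+\frac{\|z\|^2}{2T}\le1+\frac1{2T}.$$
It follows that $\|z\|\le2\sqrt T$, $\widehat{\mathbb E}\rho\le1+1/G$ and $\widehat{\mathbb E}|\ell-\rho|\le2/G$. Using (4) again, $\|\widehat{\mathbb E}[gy_h]\|\le3/\sqrt T$.

Since $\xi\le\min\{1/(mG),1/\sqrt T\}$, it remains to show that the empirical means of $f_+$, $\rho$, $|\rho-\ell|$ and $gy_h$ are within $\xi$ of their true means. The functions $y$ and $Y$ are fixed before the batch is drawn, and pointwise
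$$\|y_h\|\le G\sqrt T,\qquad \|Y_{h,x}\|\le6\theta IL\sqrt T.$$
For fixed $h$ and $x$, the four functions are determined by the triple $(z_u,w_{ux},z_{ux})$. This triple lies in a subset of $\mathbb R^{2T+1}$ of polynomial diameter on which $w_{ux}\ge\xi$.

On this set the four functions are polynomially bounded, since $0<\rho\le\max\{\ell,b\}$ and $|g|\le G$. They are Lipschitz in the triple with constant $e^{2G}$ times a polynomial, since $b\ge\alpha$ and $\rho\ge\alpha e^{-G}$. So there is a net of triples, of polynomial log-cardinality, that approximates them uniformly to within $\xi/4$. Hoeffding's inequality and a union bound over the net, $h$, $x$ and the $T$ coordinates finish the proof. ∎

**Convention.** In Lemmas 3 to 7, each batch is drawn from its law conditioned on (a)–(c), given the past. All other draws are unchanged. This process is within total variation $\eta/4$ of the real one, and we pay for the difference in Section A.2.

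The next lemma moves the interpolation forward by one token.

**Lemma 3 (One step).** For $u\in\Sigma^{h-1}$, let $\Delta(u)=\sum_x\langle f^\star_{ux}-f_{ux},Q_{ux}\rangle$. Then
$$W_{h-1}(u)\le\sum_xp(x\mid u)W_h(ux)+\Delta(u)+25\alpha.$$

*Proof.* Write $F^x(v)=F_{h-1}(uxv)$. Lemma 2(a), the bound $F_{h-1}\le L$ and (7) give
$$W_{h-1}(u)\le\sum_x\langle f^\star_{ux},F^x\rangle+3\alpha.\tag{8}$$

By (5), $0\le F^x\le(1-\alpha)e^{g_{ux}}F_h(ux\,\cdot)+1/L$. By (3), $(1-\alpha)(f_{ux})_+e^{g_{ux}}\le w_{ux}\rho_{ux}$. Using Lemma 2(c), and then $W_h\le2L$, we get
$$\sum_x\langle f_{ux},F^x\rangle\le\sum_xw_{ux}\Big(W_h(ux)+\frac1L\Big)\le\sum_xp(x\mid u)W_h(ux)+\frac1L+3L(Z_u-1)_+.\tag{9}$$

Let $\chi_x=\mathbf 1\{f_{ux}>0\}$. Lemma 2(c) gives $Z_u\le\sum_x\langle f_{ux},\chi_x\rangle+2/G$. By (7) and Lemma 2(a), $\sum_x\langle f^\star_{ux},\chi_x\rangle\le\mathbb E_v|\ell_u|\le1+5/G$. Hence
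$$(Z_u-1)_+\le\mathbf 1\{Z_u>1\}\sum_x\langle f_{ux}-f^\star_{ux},\chi_x\rangle+\frac7G.\tag{10}$$

Combine (8)–(10). By (6), the inner products add up to $\Delta(u)$. The remaining error is $3\alpha+1/L+21L/G\le25\alpha$. ∎

We use the rank assumption only through the following lemma.

**Lemma 4 (The comparator's kernel).** For each $h\in[H]$ there is a nonnegative measure $P_h$ of mass at most $1$ such that
$$\|P-P_h\|_1\le6\zeta\qquad\text{and}\qquad P_h(uv)=\nu(u)\nu(v)\kappa_h(u,v).$$
Here $\kappa_h$ has Hilbert–Schmidt norm and nuclear norm at most $B$, as an operator between the $L^2$ spaces of the two marginals of $\nu$.

*Proof.* Let $\widetilde P$ be the law from Definition 1 at step $h$. Obtain $P_h$ from $\widetilde P$ by deleting the rows with $\widetilde P(u)>2C\nu(u)$ and the columns with $\widetilde P(v)>2C\nu(v)$.

Each deleted row has $P(u)\le\widetilde P(u)/2$, so the deleted rows have $\widetilde P$-mass at most $2\zeta$. The same holds for the columns. Thus $\|P-P_h\|_1\le2\zeta+4\zeta$.

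The matrix $\widetilde P(uv)/\sqrt{\widetilde P(u)\widetilde P(v)}$ has rank at most $k$. By Cauchy–Schwarz its singular values are at most $1$. Therefore
$$\|\kappa_h\|_{\mathrm{HS}}^2=\sum_{u,v}\frac{P_h(uv)^2}{\nu(u)\nu(v)}\le4C^2\sum_{u,v}\frac{\widetilde P(uv)^2}{\widetilde P(u)\widetilde P(v)}\le4C^2k.$$
Since $\kappa_h$ has rank at most $k$, its nuclear norm is at most $2Ck=B$. ∎

We can now split the regret of one round into a link error and a projection error. Define
$$\overline\Delta=\mathbb E_{J,\tau}\sum_{h>J}\Delta(u_{h-1}),\qquad A_h=\sum_{u,v}P_h(uv)\,g_u(v),$$
where $(J,\tau)$ is drawn as in Algorithm 2.

**Lemma 5 (Regret decomposition).** In every round,
$$\eta\,(\mathbb E_PD-\mathbb E_pD)\le33\eta^2+(1+\eta^2)\overline\Delta-\sum_{h=1}^HA_h+12H\zeta\log L.$$

*Proof.* Let $\overline W_h=\mathbb E_\nu W_h(u_h)$. We bound $\Psi=W_0+\alpha\sum_{h=1}^H\overline W_h$ from both sides, using $\alpha H=\eta^2$.

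*Upper bound.* By the choice of $J$, we have $\Psi=(1+\eta^2)\,\mathbb E_{J,\tau}W_J(u_J)$. After step $J$ the tokens of $\tau$ are drawn from $p$, so Lemma 3 telescopes to
$$\Psi\le(1+\eta^2)\big(\mathbb E_{J,\tau}W_H(\tau)+\overline\Delta+25\eta^2\big).$$
By Lemma 2(a), $W_H\le(1+2/G)e^{\eta D}\le e^{\eta D}+\eta^2$. Separating the case $J=0$ from the others gives
$$(1+\eta^2)\,\mathbb E_{J,\tau}e^{\eta D}\le\mathbb E_pe^{\eta D}+2\eta^2\le1+\eta\,\mathbb E_pD+3\eta^2.$$
Since $26(1+\eta^2)\le27$, we obtain
$$\Psi\le1+\eta\,\mathbb E_pD+30\eta^2+(1+\eta^2)\overline\Delta.\tag{11}$$

*Lower bound.* Let $d_h=\log F_{h-1}-\log F_h$, so that $|d_h|\le2\log L$. Let
$$c_h(uv)=\Big(\log\frac{e^{g_u(v)}F_h(uv)}{L}\Big)_+.$$
By (5) and $\log(1-\alpha)\ge-2\alpha$, we have $d_h(uv)\ge g_u(v)-c_h(uv)-2\alpha$.

To bound the clipping term $c_h$, note that $(\log r)_+^2\le r$ for $r>0$, and that $e^{g_u}\le\rho_u/\alpha$. So the second moment of $c_h$ under $\nu(u)\nu(v)$ is at most $\overline W_h/(\alpha L)=\alpha^2\overline W_h/B^2$. Cauchy–Schwarz and Lemma 4 give
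$$\sum_{u,v}P_h(uv)c_h(uv)\le\alpha\sqrt{\overline W_h}\le\alpha+\alpha\overline W_h.$$
Replacing $P$ by $P_h$ changes the integral of $d_h$ by at most $12\zeta\log L$. Hence
$$\mathbb E_Pd_h\ge A_h-3\alpha-\alpha\overline W_h-12\zeta\log L.$$
Finally, $W_0-1\ge\mathbb E_P\log F_0=\eta\,\mathbb E_PD+\sum_h\mathbb E_Pd_h$. Therefore
$$\Psi\ge1+\eta\,\mathbb E_PD+\sum_hA_h-3\eta^2-12H\zeta\log L.$$
Comparing with (11) proves the lemma. ∎

The last two lemmas bound the two errors on average. A superscript $i$ denotes the round.

**Lemma 6 (Link error).** $\mathbb E\big[\frac1N\sum_i\overline\Delta^i\big]\le\eta^2$.

*Proof.* Fix an epoch and a step $h$. We work in the Hilbert space of tuples $Y=(Y_x)_{x\in\Sigma}$ with norm $\|Y\|^2=\sum_x\mathbb E_v\|Y_x(v)\|^2$. The tuple $Y_h^\star$ is constant during the epoch. By Jensen's inequality,
$$\|Y_h^\star\|^2\le\mathbb E_v\|y_{h-1}\|^2\le\max\{C,G^2T\}=G^2T.$$

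Let $U_h^i=(Q_{ux}z_u)_x$ be the update direction in round $i$, with $U^i_h=0$ if $h\le J$. Then $\|U_h^i\|\le6L\sqrt{mT}$. Expanding $\|Y_h^\star-Y_h^i-\theta U_h^i\|^2$ and summing over the epoch gives
$$\sum_i\langle Y_h^\star-Y_h^i,U_h^i\rangle\le\frac{G^2T}{2\theta}+18\,\theta IL^2mT=6LGT\sqrt{mI}\le\alpha I.$$
The summand equals $\mathbf 1\{h>J\}\Delta(u_{h-1})$ for that round's draw $(J,\tau)$. Sum over $h$ and the epochs, and take expectations. ∎

**Lemma 7 (Projection error).** For each $h$, $\mathbb E\big[\frac1N\sum_iA_h^i\big]\ge-\alpha$.

*Proof.* Let $u^t$ be the prefix of length $h$ drawn at the end of epoch $t$, and let $\phi^t$ be the tilt added to $y_h$. We have $A_h=\mathbb E_{u\sim\nu}\langle\kappa_h(u,\cdot),g_u\rangle$. The round is chosen uniformly and $u^t$ is fresh, so
$$\mathbb E\Big[\frac1N\sum_iA_h^i\Big]=\frac1T\,\mathbb E\sum_{t=1}^T\langle\kappa_h(u^t,\cdot),\phi^t\rangle.$$

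During epoch $t$, the first $t-1$ coordinates of $y_h$ are $\phi^1,\dots,\phi^{t-1}$. So Lemma 2(b) gives $\sum_{t'<t}\langle\phi^t,\phi^{t'}\rangle^2\le16/T$. The Gram matrix of $\phi^1,\dots,\phi^T$ therefore has diagonal entries at most $G^2$ and an off-diagonal part of Frobenius norm at most $\sqrt{32}$. Its operator norm is at most $4G^2$. Hence every unit vector $\omega$ satisfies $\sum_t\langle\omega,\phi^t\rangle^2\le4G^2$.

Let $\kappa_h(u,v)=\sum_j\sigma_j\psi_j(u)\omega_j(v)$ be a singular value decomposition. By Cauchy–Schwarz, $\mathbb E\psi_j(u^t)^2=1$ and Lemma 4,
$$\mathbb E\Big|\sum_t\langle\kappa_h(u^t,\cdot),\phi^t\rangle\Big|\le2G\sum_j\sigma_j\,\mathbb E\sqrt{\sum_t\psi_j(u^t)^2}\le2BG\sqrt T\le\alpha T.\qquad∎$$

### A.2 Proof of Theorem 2

*Regret.* Average Lemma 5 over the rounds, apply Lemmas 6 and 7, and divide by $\eta$. In the conditioned process, the expected average regret is at most
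$$36\eta+\frac{12H\zeta\log L}{\eta}.$$
The average regret lies in $[-2,2]$, so returning to the real process adds at most $\eta$. Substituting $\eta=\epsilon_0/40$ gives the bound.

*Evaluating a model.* Given the table, computing $z_u$ and $p(\cdot\mid u)$ requires solving (4) at most $H$ times. The function $\Phi$ is explicit and convex. Its minimizer has norm at most $2\sqrt T$ by Lemma 2, and its gradient is $\Lambda$-Lipschitz with $\Lambda=1+e^GG^2T/\alpha$.

Since $\|\nabla\Phi\|^2\le2\Lambda(\Phi-\min\Phi)$, an objective gap of $1/(2\Lambda T^2)$ implies (4). The logarithm of $\Lambda$ is polynomial, so the ellipsoid method reaches this gap in polynomial time. No payoff is evaluated.

*Building a table.* Fix one offline trajectory, with suffixes $v_1,\dots,v_H$. Its *record* in round $i$ is the list of values $y_h^i(v_h)$ and $Y^i_{h,x}(v_h)$, for all $h$ and $x$. We compute its records in order, starting from the zero record of round 1.

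Given the record and the stored table of round $i$, we can compute $f^i_u(v_h)$ and $g^i_u(v_h)$ for any $u\in\Sigma^h$ by running model $p^i$ on $u$. By (5), $F^i_{h-1}(uxv_h)$ depends only on $D^i(uxv_h)$ and on tilts evaluated at $v_h,\dots,v_H$. These are all suffixes of the same trajectory, so no other record is needed.

Thus the record of round $i+1$ follows from $O(mH)$ runs of $p^i$ and at most $mH$ evaluations of $D^i$. At the end of an epoch, the new dictionary coordinate is computed in the same way from the record of the selected round. Each of the $nN$ tabulated trajectories is replayed through at most $N$ rounds, so the total cost is polynomial. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a round and drop the index $i$. Let $\mathrm{pen}(\tau)$ be the sum over $h$ in (1). Since $|\mathrm{pen}|\le H$, we have $|D|\le1$. Let $\widehat P^\pi$ be the law of $\pi$ in the environment $\widehat M$.

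The laws $p$, $\widehat P^\pi$ and $P^\pi$ choose actions by the same rule. Coupling them step by step gives $\mathrm{TV}(\widehat P^\pi,P^\pi)\le\mathrm{err}_{P^\pi}(\widehat M)$ and
$$\mathrm{TV}(p,\widehat P^\pi)\le\sum_h\mathbb E_p\mathrm{TV}\big(p(\cdot\mid u_{h-1},a_h),\widehat M(\cdot\mid u_{h-1},a_h)\big)=\mathbb E_p\,\mathrm{pen}.$$
The equality holds by the definition of the sets $O(u,a)$. Since $R\in[0,1]$, it follows that
$$(H+1)\,\mathbb E_pD\le V^\pi+\mathrm{err}_{P^\pi}(\widehat M).$$

Under $P=P^{\pi^e}$ the observations are drawn from $M$. Hence $\mathbb E_P\,\mathrm{pen}\le\mathrm{err}_P(\widehat M)\le C\,\mathrm{err}_\nu(\widehat M)$. With $\mu=\frac12\nu+\frac12P^\pi$, we conclude that
$$V^{\pi^e}-V^\pi\le(H+1)(\mathbb E_PD-\mathbb E_pD)+2C\,\mathrm{err}_\mu(\widehat M).$$
The last term has expectation at most $\epsilon/2$. Averaging over the rounds and applying Theorem 2 with $\epsilon_0=\epsilon/(4H)$ gives the bound.

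One evaluation of $D^i$ takes one evaluation of $R$, one run of $p^i$ and $H$ evaluations of $\widehat M^i$. The bound on the cost therefore also follows from Theorem 2. ∎

*Proof of Corollary 1.* Take $k=SK$ and $\zeta=0$, and let $V$ be the supremum of $V^{\pi^e}$ over the covered controllers. Run Algorithm 1 with accuracy $\epsilon/4$ and pick one of its policies uniformly at random.

The algorithm does not depend on $\pi^e$, so this policy has expected value at least $V-\epsilon/4$. Values lie in $[0,1]$, so its value is at least $V-\epsilon/2$ with probability at least $\epsilon/4$. Repeat $O(\epsilon^{-1}\log(2/\delta))$ times, estimate each resulting value to within $\epsilon/4$ by online episodes, and return the best policy. ∎

## B Auxiliary Results

*Proof of Lemma 1.* Let $\widehat{\mathsf T}_h(\cdot\mid s,a)$ be the empirical law of $(s_h,o_h)$ given $(s_{h-1},a_h)=(s,a)$, defined arbitrarily for unseen pairs. Let $\widehat M$ be its Bayes filter, defined arbitrarily on impossible histories.

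Let $\mu_h(s,a)$ be the probability of the pair and $c$ its count. Given $c$, the expected total variation error of the estimate is at most $\sqrt{S|\mathcal O|/(c+1)}$. Since $c$ is binomial, $\mathbb E[1/(c+1)]\le1/(n'\mu_h(s,a))$.

The law $\mu$ is generated by a mixture of two policies. Let $\widehat\mu$ be the law of the same mixture in the empirical POMDP. A step-by-step coupling gives
$$\mathbb E\,\mathrm{TV}(\mu,\widehat\mu)\le\sum_{h,s,a}\sqrt{\mu_h(s,a)\,S|\mathcal O|/n'}\le HS\sqrt{m/n'}.$$
The conditional laws of the observations under $\mu$ and $\widehat\mu$ are $M$ and $\widehat M$. By the triangle inequality, each of the $H$ terms of $\mathrm{err}_\mu(\widehat M)$ is at most $2\,\mathrm{TV}(\mu,\widehat\mu)$. ∎

**Hardness assumptions.** Both LWE and LPN say that, for a uniform secret $\mathbf w\in\mathbb Z_q^d$, polynomially many samples $(\mathbf x,\langle\mathbf w,\mathbf x\rangle+e)$ with uniform $\mathbf x$ cannot be distinguished from uniform in polynomial time. For LWE we take $8\le q\le\mathrm{poly}(d)$ and a noise law supported on $|e|\le q/8$, where $|\cdot|$ is the distance to zero modulo $q$. For LPN we take $q=2$ and $e\sim\mathrm{Bernoulli}(1/8)$.

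*Proof of Proposition 1.* In every construction the reward is one observed bit. At steps where the action has no effect, the behavior policy and the comparator play the same fixed action.

(1) This is the reduction of Papadimitriou and Tsitsiklis (1987). Given a 3-CNF formula with $c$ clauses, the latent state holds a uniformly random clause. The actions assign the variables in order, and the state records whether the clause has been satisfied. The only informative observation is the last one, which reveals this bit as the reward.

A satisfying assignment is a one-state controller of value $1$. A policy of value at least $1-1/(2c)$ plays a satisfying assignment with probability at least $1/2$.

(2) The environment emits the coordinates of a uniform $\mathbf x\in\mathbb Z_q^d$ while its latent state accumulates $\langle\mathbf w,\mathbf x\rangle$. The next action $a\in\mathbb Z_q$ is rewarded if $|a-\langle\mathbf w,\mathbf x\rangle|\le q/8$. The last $d$ observations are blank after a success and spell out $\mathbf w$ after a failure.

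The behavior policy and the comparator are both the $q$-state controller that plays $\langle\mathbf w,\mathbf x\rangle+e$. It has value $1$, and its trajectories are LWE samples.

A prediction oracle works as follows. If its $n'$ samples contain a failure, it reads $\mathbf w$ and returns the true model. Otherwise it predicts uniform coordinates, then success, then blanks. If failures have probability $\lambda$, its expected error is at most $H\lambda(1-\lambda)^{n'}\le H/n'$.

Suppose an offline learner returns a policy of value at least $3/4$. On a fresh LWE sample, that policy's action is within $q/4$ of the label with probability at least $3/4$. On a uniform sample, this probability is at most $1/2+1/q\le5/8$ for every policy. This distinguishes LWE samples from uniform ones.

(3) The environment emits a uniform $\mathbf x\in\{0,1\}^d$ and rewards the next action if it equals $\langle\mathbf w,\mathbf x\rangle+e$. The behavior policy guesses uniformly. It covers the two-state parity controller, which has value $7/8$, with $C=2$. Every offline or online episode can be simulated from one LPN sample. A policy of value at least $3/4$ predicts the labels, and so distinguishes them from uniform.

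(4) Let $\varphi$ be a one-way permutation. Take a polynomial-size 3-CNF formula, with $c$ clauses, in the inputs, wires and outputs of a circuit for $\varphi$, which holds exactly when the circuit is evaluated correctly. The environment emits uniform values for the outputs. The agent then assigns the inputs and wires. As in (1), the latent state checks one random clause.

The policy that inverts $\varphi$ has value $1$; take it as both the behavior policy and the comparator. Its trajectories can be sampled efficiently by drawing the preimage first. A policy of value at least $1-1/(2c)$ inverts $\varphi$ on at least half of its outputs, contradicting one-wayness. ∎
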